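# Spiked Regression Beyond Marchenko–Pastur: Risk Formulas for General Bulk Spectra and Signals of Any Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the risk of minimum-norm least squares when the data are a signal plus a rotationally invariant bulk with general singular values. Li and Sonthalia computed the limiting risk for one spike, a Marchenko–Pastur bulk and a fixed aspect ratio. We give a finite-sample formula that permits any signal rank, any signal strength and any aspect ratio separated from one. Without distribution shift its relative error is $O(1/\min(d,n))$, with a constant polynomial in the condition number of the bulk. We also prove a normal approximation for individual predictions. For one spike the condition number can be dispensed with, and the benign, tempered and catastrophic regimes are governed by an effective aspect ratio. Convergence of the bulk to the Marchenko–Pastur law does not determine this ratio.

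## 1 Introduction

Whether an interpolator generalizes depends on the spectrum of its training data. In the spiked model this spectrum has two sources: the data matrix $X=Z+A\in\mathbb R^{d\times n}$ is a signal $Z$ plus a bulk $A$. Li and Sonthalia [1, Theorem 5] found the limiting risk when $Z$ has rank one, $A$ is bi-orthogonally invariant with a Marchenko–Pastur (MP) spectrum, and $d/n\to c$. Their formula shows how spike strength and target alignment affect overfitting. It leaves two questions.

- **Q1:** Which features of the bulk spectrum determine the risk?
- **Q2:** What is the risk for a general bulk when the number of spikes is comparable to the sample size?

**Contributions**

- **General risk formula.** Theorem 2 gives the mean, variance and approximate law of every prediction, for any $Z$ and a general bulk spectrum. It covers misspecification and train–test shift. The rate in its variance formula is optimal.
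- **One spike in an ill-conditioned bulk.** Theorem 1 gives a closed form with no bound on the condition number. It recovers [1, Theorem 5] under convergence of inverse moments, and shows that this added hypothesis cannot be dropped.
- **New overfitting regimes.** The bulk can move or erase the transitions found in [1] (Table 1). With proportionally many spikes, spread in the bulk spectrum has a cost that survives as $d/n\to\infty$ (Corollary 2).

**Risk of interpolators.** The formulas of [2], and the multiplicative bounds of [3], concern independent samples. The papers [4, 5] treat low-rank signals with invariant MP noise. The view of input noise as a ridge penalty goes back at least to [6]. *Here the samples may be dependent, and the penalty and the variance both depend on the bulk spectrum.*

**Invariant designs and free sums.** General spectra appear in [7, 8], where the whole design is rotationally invariant. The analysis in [8] allows a fixed number of aligned eigenvectors, with bounded spectrum and positive ridge. The limiting singular values of $Z+A$ are given by rectangular free convolution [9]. Resolvents of square free sums are approximated in [10, 11, 12]. The recent paper [13] treats the inverse of a square sum and leaves products of inverses for future work. *The risk requires such a product for a rectangular sum at zero ridge, with errors uniform in $Z$ and $d/n$.*

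Our proof uses integration by parts on the orthogonal group, following [10, 11]. It also uses the trace-free splitting of resolvents familiar from vector approximate message passing [14].

**Notation.** Put $N_1=d$, $N_2=n$, $m=\min(d,n)$ and $N=\max(d,n)$. A vector $p\in\mathbb R^d\oplus\mathbb R^n$ has blocks $p_i=\Pi_ip$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|x\|_\Sigma^2=x^\top\Sigma x$.

**Table 1: Overfitting regimes as $c\to\infty$.** The target is well specified, noisy and parallel to a single spike of relative strength $\gamma$. The effective ratio $c_*$ is defined in Corollary 1. The case treated in [1] is $c_*=c$.

| Bulk | Benign | Tempered | Catastrophic |
|---|---|---|---|
| $c_*\to\infty$ | $\gamma\gg c_*^2$ | Other cases with a limit | $1\ll\gamma\ll c_*^2$ |
| $c_*=\Theta(1)$ | Never | Always | Never |
| $c_*\to0$ | Never | Never | Always |

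## 2 Problem Setting

**Data model.** The columns of $X=Z+A$ are the training inputs.

**Assumption 1 (Signal).** $Z\neq0$ is a fixed matrix with singular values $z_1\ge\dots\ge z_m\ge0$.

**Assumption 2 (Bulk).** The law of $A$ is invariant under left and right orthogonal multiplication. Its singular values $s_1,\dots,s_m$ are fixed and positive. We put $K=s_{\max}/s_{\min}$ and let $\tau^2=\sum_js_j^2/(dn)$ be the variance of an entry.

**Assumption 3 (Aspect ratio).** $N-m\ge\delta N$ for some $\delta>0$, and both $m$ and $N-m$ exceed a sufficiently large absolute constant.

An independent random signal, or random singular values as in a Gaussian bulk, are handled by conditioning.

**Target model.** The labels are
$$y=Z^\top b_Z+A^\top b_A+\varepsilon,$$
where $\varepsilon$ is independent and centered with covariance $\sigma^2I$. The model of [1] has $b_Z=\alpha_Z\beta_*$ and $b_A=\alpha_A\beta_*$.

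**Generalization risk.** The estimator is $\beta_{int}=(X^\top)^\dagger y$. A test input has independent centered signal and bulk parts, with covariances $\tilde\Sigma_Z,\tilde\Sigma_A$ and target coefficients $\tilde b_Z,\tilde b_A$. After removing the test label noise, the risk is
$$\mathcal R=\mathbb E\|\beta_{int}-\tilde b_Z\|^2_{\tilde\Sigma_Z}+\mathbb E\|\beta_{int}-\tilde b_A\|^2_{\tilde\Sigma_A}.$$
Let $\tilde\Sigma=\tilde\Sigma_Z+\tilde\Sigma_A$. The test distribution is *matched* if $\tilde b_Z=b_Z$, $\tilde b_A=b_A$, and $\tilde\Sigma_Z,\tilde\Sigma_A$ are within a factor two of $ZZ^\top/n$ and $\tau^2I$ in the semidefinite order. As in [1], overfitting is benign, tempered or catastrophic when the limiting risk vanishes, stays of constant order or diverges as $c\to\infty$.

## 3 Theoretical Results

### 3.1 One Spike

Take $Z=\theta uv^\top$ with $|u|=1$ and $v\sim\mathcal N(0,I_n)$, and average the risk over $v$ as well. Let $\tilde\Sigma_Z=\tilde\theta^2uu^\top$ and $\tilde\Sigma_A=\tilde\tau^2I$. The bulk enters through
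$$h=\sum_js_j^{-2},\qquad \varrho=\frac{s_{\min}^{-2}}h,\qquad \nu=\begin{cases}n/(d-n)&d>n,\\ d\,h^{-2}\sum_js_j^{-4}-1&d<n.\end{cases}$$
Define
$$\kappa_0=\frac{dn}{|d-n|h},\quad \omega=\frac{\kappa_0}{n\theta^2+\kappa_0},\quad \Delta=u^\top\Big(b_Z-\frac md b_A\Big),\quad \beta_0=\frac mdb_A+(1-\omega)\Delta u,$$
$$\mathcal R_0=\tilde\theta^2\big(u^\top(\beta_0-\tilde b_Z)\big)^2+\tilde\tau^2\Big[|\beta_0-\tilde b_A|^2+\nu|\beta_0-b_A|^2+\frac{d\,\omega(1-\omega)}{|d-n|}\Delta^2+\sigma^2h\Big].$$

**Theorem 1 (One-Spike Risk).** Under Assumptions 2 and 3, if $\varrho\le1/20$, then for every $\theta>0$,
$$\big|\sqrt{\mathcal R}-\sqrt{\mathcal R_0}\big|\le C_\delta\sqrt\varrho\,\big(\tilde\theta\sqrt\omega+\tilde\tau\sqrt{1+\nu}\big)\big(|b_A|+|u^\top b_Z|+\sigma\sqrt h\big).$$

The MP values of the inverse moments are $\tau^2h\to1/(c-1)$ for $c>1$, and $\tau^2h,\nu\to c/(1-c)$ for $c<1$. Substituting them gives the limits in [1, Theorem 5], with the $c<1$ bias read as in Step 5 of the proof there. Weak convergence to MP together with convergence of $\tau^2h$ to its MP value gives uniform integrability, and hence $\varrho\to0$. The error then vanishes for all spike strengths, provided $\tilde\theta=O(1+\theta)$ and the remaining parameters are of order one.

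**Corollary 1 (Effective Aspect Ratio).** Let $d/n\to c>1$, $\varrho\to0$ and $\tau^2h\to\psi\in(0,\infty)$. Take $\theta^2=\gamma\tau^2$, $b_Z=\alpha_Z\beta_*$ and $b_A=\alpha_A\beta_*$, with the same parameters at test time. Hold $\gamma,\tau,\sigma,\alpha_Z,\alpha_A,|\beta_*|$ and $\beta_*^\top u$ fixed, and put
$$c_*=\frac c{(c-1)\psi},\qquad \omega=\frac{c_*}{\gamma+c_*},\qquad \Delta_c=\alpha_Z-\frac{\alpha_A}c .$$
Then $\mathcal R$ converges to
$$\mathcal R_c=\sigma^2\psi+\tau^2\Big(1-\frac1c\Big)\alpha_A^2|\beta_*|^2+\tau^2(\beta_*^\top u)^2\Big[\Delta_c^2\Big(\gamma\omega^2+\frac{c(1-\omega)}{c-1}\Big)-2(1-\omega)\alpha_A\Delta_c\Big].$$
If $\alpha_Z=\alpha_A\ne0$, alignment is beneficial exactly when $\gamma>(1-1/c)c_*^2-c_*$. If also $\beta_*=u$ and $\sigma>0$, the regimes are those of Table 1.

For $c_*=c$ this is the threshold $\gamma>c(c-2)$ of [1]. A flat bulk spectrum raises it to $\gamma>c^2$. If $\psi\ge1$, alignment helps at every spike strength.

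**Remark 1 (Weak convergence does not suffice).** Let $c>1$ and $\lambda>0$. Place the $s_j^2$ at the MP quantiles, replace $\lfloor\sqrt n\rfloor$ of them by $\tau^2\sqrt n/\lambda$, and rescale by $1+o(1)$ to restore $\tau$. This bulk satisfies Assumption 2 of [1] and has $\varrho\to0$, but $\psi=1/(c-1)+\lambda$. The label-noise risk therefore exceeds the value stated in [1] by $\sigma^2\lambda$. Every $c_*\in(0,c)$ arises in this way, so all rows of Table 1 occur among bulks converging to MP.

### 3.2 General Theorem

For $\kappa,\ell>0$ set
$$a_j=\frac{z_j^2}{z_j^2+\kappa},\qquad a_j'=\frac{s_j^2}{s_j^2+\ell},\qquad k=\sum_ja_j,\qquad k'=\sum_ja_j'.$$
We choose $(\kappa,\ell)$ to be the unique solution (Lemma 1) of
$$k+k'=m,\qquad \ell(d-k)(n-k)=\kappa(d-k')(n-k').\tag{1}$$
Thus the signal and the bulk share the $m$ available degrees of freedom.

**Center.** Let $\pi=k'/(d-k)$, $Q=(ZZ^\top+\kappa I)^{-1}$, $y_0=Z^\top b_Z+\varepsilon$, and
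$$\bar\beta=Q(Zy_0+\kappa\pi b_A).$$
This is ridge regression on the clean signal, shrunk toward $\pi b_A$.

**Covariance.** Define
$$\mu=\begin{pmatrix}\sum a_j^2-k^2/d&\sum a_j(1-a_j)\\ \sum a_j(1-a_j)&\sum a_j^2-k^2/n\end{pmatrix},$$
and define $\mu'$ in the same way from $a'_j$ and $k'$. Set
$$D=\operatorname{diag}\Big(\frac{N_i}{(N_i-k)(N_i-k')}\Big)_{i=1,2},\qquad f=D\mu'D,\qquad \Gamma=(I-f\mu)^{-1}f.$$
For $t\in\mathbb R^d$ let
$$p=\big(\kappa Qt,\ \kappa^{1/2}Z^\top Qt\big),\qquad q=\big(\bar\beta-b_A,\ \kappa^{-1/2}(Z^\top\bar\beta-y_0)\big).$$
The predicted covariance $V$ and its envelope $V_+$ are the symmetric matrices given by
$$t^\top Vt=\sum_{i,j=1}^2\Gamma_{ij}\big(|p_i|^2|q_j|^2+\langle p_i,q_i\rangle\langle p_j,q_j\rangle\big),\qquad t^\top V_+t=m\sum_{i,j=1}^2\frac{|p_i|^2|q_j|^2}{N_iN_j}.$$
Finally, put
$$\mathcal B=\mathbb E_\varepsilon\big[\|\bar\beta-\tilde b_Z\|^2_{\tilde\Sigma_Z}+\|\bar\beta-\tilde b_A\|^2_{\tilde\Sigma_A}\big],\qquad \hat{\mathcal R}=\mathcal B+\mathbb E_\varepsilon\operatorname{tr}(\tilde\Sigma V),\qquad \mathcal E=\mathbb E_\varepsilon\operatorname{tr}(\tilde\Sigma V_+).$$

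**Theorem 2 (General Risk).** Under Assumptions 1–3 there is $L=C_\delta K^{C}$, with $C$ absolute, such that $0\preceq V\preceq LV_+$ and the following hold. In (a)–(c), $\varepsilon$ and $t$ are arbitrary fixed vectors and $Y=t^\top(\beta_{int}-\bar\beta)$.

(a) $(\mathbb EY)^2\le \dfrac Lm\,t^\top V_+t$.

(b) $|\mathbb EY^2-t^\top Vt|\le\dfrac Lm\,t^\top V_+t$.

(c) If $t^\top Vt>0$, then $d_{TV}\big(Y,\mathcal N(0,t^\top Vt)\big)\le\dfrac L{\sqrt m}\,\dfrac{t^\top V_+t}{t^\top Vt}$.

(d) Every test distribution satisfies $|\mathcal R-\hat{\mathcal R}|\le L\big(\sqrt{\mathcal B\mathcal E/m}+\mathcal E/m\big)$. A matched one satisfies
$$|\mathcal R-\hat{\mathcal R}|\le\frac Lm\max(\mathcal R,\hat{\mathcal R}).$$

The constant does not depend on the rank or norm of $Z$, or on the size of $N/m$.

**Remark 2 (Optimality).** Take $d=2n$, $b_Z=0$, $\varepsilon=0$, orthonormal $t$ and $b_A$, and let $Z\to0$. Then $Y$ becomes an off-diagonal entry of a uniform rank-$n$ projection, so $\mathbb EY^2\to n(d-n)/(d(d-1)(d+2))$. Also $t^\top Vt\to n(d-n)/d^3$ and $t^\top V_+t\to1/(8d)$. The rate $1/m$ in (b) is therefore attained.

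### 3.3 Proportionally Many Spikes

For one spike and $c>1$, only $\psi$ matters. With many spikes, more of the bulk spectrum enters.

**Corollary 2 (Cost of Bulk Spread).** Let $n\to\infty$ and $d/n\to\infty$ with $K$ bounded. Suppose the empirical law of $s_j^2/(\tau^2d)$ converges to the law of a random variable $\varsigma$. Let $Z$ have rank $r$, where $r/n\to\phi\in(0,1)$ and $z_r^2/(\tau^2d)\to\infty$. Take $\tilde\Sigma_Z=ZZ^\top/n$ and $\tilde\Sigma_A=\tau^2I$. Define $l>0$ and $\vartheta\in[0,1)$ by
$$\mathbb E\frac{\varsigma}{\varsigma+l}=1-\phi,\qquad \vartheta=\frac{\operatorname{Var}(\varsigma/(\varsigma+l))}{\phi(1-\phi)}.$$
Then the label-noise part of the risk converges to $\sigma^2\big(\phi+\vartheta/(1-\vartheta)\big)$.

The second term vanishes exactly when $\varsigma$ is constant, as it is for a Gaussian bulk in this limit.

## 4 Conclusion

The risk in spiked regression depends on the shape of the bulk spectrum. For one spike it does so through at most two inverse moments. For general signals it does so through (1) and the $2\times2$ matrix $\Gamma$. Our results do not cover the threshold $d/n\to1$, and at general rank the error bound is useful only when $K$ is at most a small power of $m$.

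## A Proof of Theorem 2

Steps 0 and 1 express the prediction error as a bilinear form $p^\top Tq$. Step 2 gives deterministic bounds. Steps 3 and 4 compute the first two moments of the form, and Step 5 deduces the risk.

Throughout, $\lesssim$ hides a factor $C_\delta K^C$. For a random quantity, $O(\lambda)$ means that its $L^r$ norms are $\lesssim\lambda$ for the orders $r$ needed. We use Hölder's inequality a bounded number of times, so these orders are bounded by an absolute constant. This fixes the constant in Assumption 3.

### Step 0: Rescaling

**Lemma 1.** System (1) has a unique positive solution, and $\delta s_{\min}^2\le\kappa\le s_{\max}^2/\delta$.

*Proof.* Let $\bar s(\ell)=\ell k'/(m-k')$ and $\bar z(\kappa)=\kappa k/(m-k)$. Then $\bar s$ is the average of the $s_j^2$ with weights $(s_j^2+\ell)^{-1}$. It is nondecreasing, because $\bar s+\ell=m/\sum_j(s_j^2+\ell)^{-1}$ has derivative at least one by Cauchy–Schwarz. Likewise $\bar z$ is nondecreasing. Given $k+k'=m$, the second equation of (1) is equivalent to each of
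$$\kappa=\bar s\,\frac{N-m+k'}{N-k'},\qquad \frac{\bar s}{\bar z}=\frac{k'}{N-m+k'}\cdot\frac{N-m+k}k .$$

The first form defines a continuous function $\kappa(\ell)$ obeying the stated bounds. Hence $k(\kappa(\ell))$ stays in a compact subset of $(0,m)$, while $m-k'(\ell)$ sweeps $(0,m)$. A solution exists.

Along the curve $k+k'=m$, increasing $\ell$ increases $k$ and decreases $\kappa$. The left side of the second form is then nondecreasing and the right side is strictly decreasing. This gives uniqueness. ∎

Dividing the data by $\sqrt\kappa$, we assume from now on that $\kappa=1$. Then $1\lesssim s_j\lesssim1$.

### Step 1: Decomposing the Error

Write $[B]=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$ and define
$$g=\frac{d-k}d\Pi_1-\frac{n-k}n\Pi_2,\qquad W=[A]-\frac{k'}{d-k}\Pi_1+\frac{k'}{n-k}\Pi_2,\qquad M=(\Pi_1-\Pi_2+[Z])^{-1}.$$
Then
$$H:=M^{-1}+W=[X]+\frac{d-m}{d-k}\Pi_1-\frac{n-m}{n-k}\Pi_2 .$$
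One diagonal coefficient of $H$ is zero, and the other has modulus in $[\delta,1]$. Lemma 5 therefore gives $\|H^{-1}\|\lesssim1+s_{\min}(X)^{-2}=O(1)$.

Consider the equation
$$H\xi=\big(-(1-\pi)b_A,\ y_0-Z^\top b_A\big).$$
For $d>n$ it says that $\xi_1+b_A$ interpolates and lies in the range of $X$. For $d<n$ it gives the normal equations. In both cases $\xi_1=\beta_{int}-b_A$. By the definition of $\bar\beta$, the right side equals $M^{-1}q$.

Let $T=W-WH^{-1}W$, so that $H^{-1}=M-MTM$. Since $M(t,0)=p$,
$$\xi=q-MTq,\qquad Y=-p^\top Tq.\tag{2}$$
Now set
$$G=(g^{-1}+W)^{-1},\quad F=g^{-1}-g^{-1}Gg^{-1},\quad M^\circ=M-g,\quad S=I-M^\circ T,\quad T'=SM^\circ.$$
From $T=W(I-MT)=W(S-gT)$ we get $T=(I+Wg)^{-1}WS=FS$. Hence
$$S=(I+M^\circ F)^{-1}=I-T'F,\qquad T=FS=S^\top F=F-FT'F,\qquad T'=M^\circ-M^\circ TM^\circ.\tag{3}$$
Exchanging $F$ and $M^\circ$ exchanges $T$ with $T'$, and $S$ with $S^\top$. We write $\chi=Sq$ and $\zeta=Tq=F\chi$.

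### Step 2: Structure and Stability

Let $\Pi_+$ be the projection onto the block of dimension $N$, and let $\mathbf N=\operatorname{diag}(N_1,N_2)$.

**Lemma 2.**

(i) The diagonal blocks of $F$ and $M^\circ$ have trace zero. Moreover $\|F_{ij}\|_F^2=N_iN_jf_{ij}$ and $\|M^\circ_{ij}\|_F^2=\mu_{ij}$.

(ii) Each of $F$ and $M^\circ$ has the form $PBP+b\Pi_+$, with $\|B\|\lesssim1$ and $|b|\lesssim m/N$. Here $P$ projects onto the smaller block together with an $m$-dimensional subspace of the larger one.

(iii) $\|\mathbf N(I-f\mu)^{-1}\mathbf N^{-1}\|\lesssim1$ and $0\le\Gamma_{ij}=\Gamma_{ji}\lesssim m/(N_iN_j)$.

*Proof.* The claims about $M^\circ$ follow from $M_{11}=Q$, $M_{12}=QZ$ and $M_{22}=-(I+Z^\top Z)^{-1}$.

The diagonal coefficients of $G^{-1}$ are $\frac{d-k'}{d-k}$ and $-\frac{n-k'}{n-k}$. Their product is $-\ell$ by (1). Put $C=(A^\top A+\ell I)^{-1}$. Block inversion gives
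$$F_{11}=dD_{11}\Big(ACA^\top-\frac{k'}dI\Big),\quad F_{22}=-nD_{22}\Big(A^\top AC-\frac{k'}nI\Big),\quad F_{12}=\frac{dn\,AC}{(d-k)(n-k)}.$$
Since $\|AC\|_F^2=\sum a_j'(1-a'_j)/\ell$, this proves (i).

For (ii), note that $a'_j\le K^2k'/m$ and $1-a'_j\le K^2k/m$. The three blocks are bounded as follows.

- The prefactor of the larger diagonal block is at most $\delta^{-2}$.
- The prefactor of the smaller one is $m^2/(kk')$, and $|a_i'-a_j'|=|a'_i(1-a'_j)-a'_j(1-a'_i)|\le K^4kk'/m^2$.
- The prefactor of $F_{12}$ is at most $m/(\delta k')$, and $AC$ has singular values $a'_j/s_j$.

This proves (ii). In particular $f_{ij}\lesssim m/(N_iN_j)$.

For (iii), the matrices $D\mu$ and $D\mu'$ have nonnegative entries. Their row sums are $k/(N_i-k')$ and $k'/(N_i-k)$. These equal one in the row of the smaller block, and are at most $m/N\le1-\delta$ in the other row. The off-diagonal entry of $D\mu'$ in the row of the smaller block is
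$$\frac{m\sum a'_j(1-a'_j)}{kk'}\ge \frac{m\min_j a_j'}{k'}\ge K^{-2}.$$
So both row sums of $f\mu=(D\mu')(D\mu)$ are at most $1-\delta K^{-2}$, and $\|(I-f\mu)^{-1}\|\lesssim1$. The series $\Gamma=f+f\mu f+\cdots$ is symmetric with nonnegative entries. The remaining bounds follow from $(I-f\mu)^{-1}=I+f\mu(I-f\mu)^{-1}$, the bound on $f_{ij}$, and $\mu_{ij}\le m$. ∎

Since $t^\top Vt=\frac12\sum_{i,j}\Gamma_{ij}\|p_iq_j^\top+q_ip_j^\top\|_F^2$, part (iii) gives $0\preceq V\preceq LV_+$.

### Step 3: First Moments

Let $w_i=\sqrt{m/N_i}$, $\mathsf w=\sum_iw_i\Pi_i$ and $\|p\|_*=|\mathsf wp|$. Then $t^\top V_+t=\|p\|_*^2\|q\|_*^2/m$. In Steps 3 and 4, $p$ and $q$ are arbitrary fixed vectors, normalized by $\|p\|_*=\|q\|_*=1$. In particular $|p_i|,|q_i|\le1/w_i$.

**Derivatives.** Because $d\ne n$, we can realize $F=UF_0U^\top$ with $F_0$ fixed and $U$ Haar on $SO(d)\times SO(n)$. For a block-diagonal skew matrix $E$, let $\partial_E$ be the derivative at $s=0$ along $e^{sE}U$. Invariance gives $\mathbb E\,\partial_E\varphi=0$. By (3),
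$$\partial_ET=S^\top ET-TES,\qquad \partial_E(p^\top Tq)=(Sp)^\top ETq+(Sq)^\top ETp.\tag{4}$$

Our functions are singular where $X$ loses rank, but they and their derivatives are bounded by fixed powers of $1+s_{\min}(X)^{-1}$, up to constants. Multiplying by a Lipschitz cutoff in $s_{\min}(X)/\epsilon$ and letting $\epsilon\to0$ with Lemma 5 justifies integration by parts and the Poincaré inequality for them.

Conjugating by $U^\top$ makes $F$ fixed and $M^\circ$ Haar rotated. We call this the *dual frame*. By (3) and Lemma 2, estimates for $T$ have counterparts for $T'$ in that frame.

**A priori bounds.** Call $E$ *admissible* if $\|E\mathsf w^{-1}\|_F\le1$. Write $\varphi=\mathcal O(\lambda)$ if both $\varphi$ and $\sup_E\|\partial_E\varphi\|$ are $O(\lambda)$, where the supremum is over admissible $E$ of rank at most four. This notation respects products. We claim that
$$S,\quad T,\quad Tq,\quad \mathsf wSq,\quad p^\top Tq\quad\text{are }\mathcal O(1).\tag{5}$$

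For the projection $P$ attached to $F$, Lemma 6(ii) gives $Pq=O(1)$. Hence $Fq$ and $p^\top Fq$ are $O(1)$, and the size bounds follow from (3). The derivative bounds follow from (4) and $|ESq|\le|\mathsf wSq|$. They hold for all admissible $E$, regardless of rank.

By Lemma 2(ii), $T$ has nuclear norm $O(m)$ and Frobenius norm $O(\sqrt m)$. Fix $B$ with $\|B\|\lesssim1$. By (4), the admissible derivatives of $\operatorname{tr}(BT)$ are uniformly $O(\sqrt m)$, and those of rank at most four are $O(1)$. Lemma 6(i) gives
$$\operatorname{tr}(BT)-\mathbb E\operatorname{tr}(BT)=\mathcal O(1).\tag{6}$$

**Integration by parts.** Write $a\wedge b=ab^\top-ba^\top$. Suppose random vectors $x,x'$ and random matrices $\Phi,\Psi$ satisfy $\partial_Ex=\Phi Ex-\Psi Ex'$. Fix a vector $a$ in block $i$, and sum $\mathbb E\,\partial_{a\wedge e_b}(\varphi\,e_b^\top x)=0$ over the coordinate vectors $e_b$ of that block. This gives
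$$\mathbb E\,\varphi\big[\operatorname{tr}(\Pi_i\Phi)\,a^\top x-\operatorname{tr}(\Pi_i\Psi)\,a^\top x'-x_i^\top\Phi a+x_i'^\top\Psi a\big]=\mathbb E\,\partial_{a\wedge x_i}\varphi.\tag{7}$$
On the right, the random direction is held fixed during differentiation.

Apply (7) with $(x,x',\Phi,\Psi)=(\zeta,\chi,S^\top,T)$ and $a=p_i$, divide by $N_i$, and sum over $i$. We obtain
$$\mathbb E[(p^\top Tq)\varphi]=\mathbb E\,\partial_{\mathsf E}\varphi+\mathbb E[\rho\varphi],\qquad \mathsf E=\sum_i\frac{p_i\wedge\zeta_i}{N_i},\tag{8}$$
where
$$\rho=\sum_i\frac1{N_i}\Big[\operatorname{tr}(\Pi_iM^\circ T)\,p_i^\top\zeta+\operatorname{tr}(\Pi_iT)\,p_i^\top\chi+\zeta_i^\top S^\top p_i-\chi_i^\top Tp_i\Big].$$
The matrix $\mathsf E$ has rank at most four, and $\|\mathsf E\mathsf w^{-1}\|_F\le4|\zeta|/m$.

**Lemma 3.** We have $|\mathbb E\,p^\top Tq|\lesssim1/m$. For fixed $B$ with $\|B\|\lesssim1$, we have $\operatorname{tr}(BT)=\mathcal O(1)$. The same holds for $T'$ in the dual frame.

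*Proof.* Let $\Theta=\mathbb ET$ and $\|B\|_{\mathsf w}=\|\mathsf w^{-1}B\mathsf w^{-1}\|$. Define
$$\mathsf t_i=\tfrac1m\mathbb E\operatorname{tr}(\Pi_iT),\qquad \mathsf t_i'=\tfrac1m\mathbb E\operatorname{tr}(\Pi_iT'),\qquad \mathsf u_i=\tfrac1m\mathbb E\operatorname{tr}(\Pi_i(I-S)).$$
Let $e$ be the largest modulus of these six numbers. The a priori bounds give $e\lesssim1$ and $\|\Theta\|_{\mathsf w}\lesssim1$.

Take $\varphi=1$ in (8), and use (6) to replace the traces by their means. Since $N_iw_i^2=m$, the bounds (5) give
$$p^\top\Theta q=\sum_iw_i^2\big[\mathsf u_i\,p_i^\top\Theta q+\mathsf t_i\,p_i^\top q-\mathsf t_i(M^\circ p_i)^\top\Theta q\big]+O(1/m).$$
Put $\Theta_0=\sum_i\mathsf t_iw_i^2\Pi_i$. As $\|M^\circ p_i\|_*\lesssim1/w_i$, we get $\|\Theta-\Theta_0\|_{\mathsf w}\lesssim e\|\Theta\|_{\mathsf w}+1/m$. Using this twice yields
$$\|\Theta\|_{\mathsf w}\lesssim e+1/m,\qquad \|\Theta-\Theta_0\|_{\mathsf w}\lesssim e^2+1/m.\tag{9}$$
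Because $\|\mathsf w\|_F^2=2m$, all matrices satisfy
$$|\operatorname{tr}(BB')|\le2m\|B\|\,\|B'\|_{\mathsf w}.\tag{10}$$

Apply (10) to $B'=\Theta-\Theta_0$, first with $B=\Pi_iM^\circ$ and then with $B=M^\circ\Pi_iM^\circ$. Repeat the second application in the dual frame. Using (3) and Lemma 2(i), we find, up to errors $O(e^2+1/m)$,
$$\mathsf u=0,\qquad \mathsf t'=-\mu\mathbf N^{-1}\mathsf t,\qquad \mathsf t=-\mathbf Nf\,\mathsf t'.$$
The matrices $\mu\mathbf N^{-1}$ and $\mathbf Nf$ are bounded. Lemma 2(iii) therefore gives
$$e\le L_0(e^2+1/m),$$
where $L_0=C_\delta K^C$ is the same for every signal.

Now replace $Z$ by $\eta Z$ for $0<\eta\le1$, solving (1) and rescaling for each $\eta$. The solution of (1) is continuous in $\eta$, by uniqueness and the bounds of Lemma 1. So is $e$, by the uniform moment bounds. As $\eta\to0$ we have $M^\circ\to0$, so $e\to0$ by (3) and $\operatorname{tr}(\Pi_iF)=0$.

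If $m>4L_0^2$, continuity keeps $e$ below the smaller root of the quadratic, which is at most $2L_0/m$. Otherwise $e\lesssim1\lesssim1/m$. The lemma follows from (9), (10) and (6). ∎

This proves part (a). It also shows that $\rho=\mathcal O(1/m)$. Hence (8) gives
$$|\mathbb E[(p^\top Tq)\varphi]|\lesssim\lambda/m\qquad\text{whenever }\varphi=\mathcal O(\lambda).\tag{11}$$

### Step 4: Second Moments

**Lemma 4.** $\mathbb E\,p^\top T\Pi_iTq=N_i\sum_j\Gamma_{ij}\langle p_j,q_j\rangle+O(1/m)$.

*Proof.* By polarization we may take $p=q$. In (7) for block $l$, choose $a=e_b$ and $\varphi=e_b^\top Bx$ with $B$ fixed, and sum over $b$. This gives
$$\begin{aligned}&\mathbb E\big[\operatorname{tr}(\Pi_l\Phi)\,x_l^\top Bx-\operatorname{tr}(\Pi_l\Psi)\,x_l'^\top Bx-x_l^\top\Phi\Pi_lBx+x_l'^\top\Psi\Pi_lBx\big]\\&\quad=\mathbb E\big[\operatorname{tr}(\Pi_lB\Phi)|x_l|^2-\operatorname{tr}(\Pi_lB\Psi)\langle x_l,x'_l\rangle-x_l^\top B\Phi x_l+x_l'^\top B\Psi x_l\big].\end{aligned}$$
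We use this identity twice.

- In the original frame, take $(x,x',\Phi,\Psi)=(\zeta,\chi,S^\top,T)$ and $B=M^\circ\Pi_jM^\circ$.
- In the dual frame, $q$ rotates together with $M^\circ$. Differentiating $(I+M^\circ F)\chi=q$ gives $\partial_E\chi=SE\chi+T'E\zeta$. Take $(x,x',\Phi,\Psi)=(\chi,-\zeta,S,T')$ and $B=F\Pi_iF$.

In both cases $x_l$ and $x_l'$ are $O(1/w_l)$, and $Bx=O(1)$. By (3) and Lemma 3, the traces involving $\Psi$ are $O(1)$, while
$$\operatorname{tr}(\Pi_l\Phi)=N_l+O(1),\qquad \operatorname{tr}(\Pi_lB\Phi)=\operatorname{tr}(\Pi_lB)+O(1).$$
Dividing by $N_l$ and summing over $l$, we obtain
$$\mathbb E\,x^\top Bx=\sum_l\operatorname{tr}(\Pi_lB)\frac{\mathbb E|x_l|^2}{N_l}+O(1/m).$$

Let $\mathsf y_i=\mathbb E|\zeta_i|^2/N_i$. Expand $\chi_j=q_j-\Pi_jM^\circ\zeta$ and bound the cross term by Lemma 3. The two cases then read
$$\mathbb E|\chi_j|^2=|q_j|^2+(\mu\mathsf y)_j+O\Big(\frac1{w_jm}\Big),\qquad N_i\mathsf y_i=N_i\sum_jf_{ij}\mathbb E|\chi_j|^2+O\Big(\frac1m\Big).$$
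Since $N_if_{ij}\lesssim w_j^2$, substitution gives
$$\mathbf N(I-f\mu)\mathsf y=\mathbf Nf\,(|q_j|^2)_j+O(1/m).$$
Lemma 2(iii) completes the proof. ∎

**Proof of (b).** Take $\varphi=p^\top Tq$ in (8), and apply (11) with $\varphi=\rho$. Then
$$\mathbb EY^2=\mathbb E\,\partial_{\mathsf E}(p^\top Tq)+O(m^{-2}).$$
By (4) and $S=I-M^\circ T$, we have $\partial_{\mathsf E}(p^\top Tq)=I_1-I_2$, where
$$I_1=\sum_i\frac{|p_i|^2|\zeta_i|^2+\langle p_i,q_i\rangle\,\zeta_i^\top Tp}{N_i},$$
$$I_2=\sum_i\frac{(p_i^\top M^\circ Tp)|\zeta_i|^2+(p_i^\top M^\circ Tq)(\zeta_i^\top Tp)+(p_i^\top Tq)(\zeta_i^\top Sp)+(p_i^\top Tp)(\zeta_i^\top Sq)}{N_i}.$$
Lemma 4 gives $\mathbb EI_1=t^\top Vt+O(m^{-2})$.

In each product in $I_2$, the first factor is a bilinear form of $T$ in fixed vectors. In the first two products these vectors have $*$-norms $\lesssim1/w_i$ and $1$, and the second factor is $\mathcal O(1)$. In the last two the $*$-norms are at most one, and the second factor is $\mathcal O(1/w_i)$. By (11),
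$$|\mathbb EI_2|\lesssim\sum_i(N_iw_im)^{-1}\lesssim m^{-2}.$$
This proves (b), since $t^\top V_+t=1/m$ in our normalization.

**Proof of (c).** Write $v=t^\top Vt\lesssim1/m$. Lemma 6(i) and the derivative bounds for (5) give $\|I_1-\mathbb EI_1\|_{L^2}\lesssim m^{-3/2}$. By (11), a normalized bilinear form of $T$ has $L^2$ norm $\lesssim m^{-1/2}$. Cauchy–Schwarz then gives $\mathbb E|I_2|\lesssim m^{-3/2}$.

Use (8) with $\varphi=\mathsf f(p^\top Tq/\sqrt v)$, where $\mathsf f$ is as in Lemma 6(iii). We obtain
$$d_{TV}\big(Y,\mathcal N(0,v)\big)\le\frac{2\,\mathbb E|I_1-I_2-v|}v+\frac{2\,\mathbb E|\rho|}{\sqrt v}\lesssim\frac{m^{-3/2}}v .$$
This is (c).

### Step 5: From Predictions to Risk

Fix $\varepsilon$, and let $\mathcal B_\varepsilon$ be the expression averaged in $\mathcal B$. Put
$$t_0=\tilde\Sigma_Z(\bar\beta-\tilde b_Z)+\tilde\Sigma_A(\bar\beta-\tilde b_A).$$
Write $V_+=m\,\Xi J$, where $\Xi=\sum_j|q_j|^2/N_j$ and $J=Q(I/d+ZZ^\top/n)Q$. Expand the risk around $\bar\beta$. By (a) and (b), the error conditional on $\varepsilon$ is
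$$\lesssim\sqrt{\Xi\,t_0^\top Jt_0}+\Xi\operatorname{tr}(\tilde\Sigma J),\qquad\text{and}\qquad t_0^\top Jt_0\le\mathcal B_\varepsilon\|J^{1/2}\tilde\Sigma J^{1/2}\|.\tag{12}$$
Bounding the norm by the trace and averaging over $\varepsilon$ proves the first claim of (d).

In the matched case, $\tilde\Sigma$ is comparable to $\Sigma_0=ZZ^\top/n+I/N$. The eigenvalues of $\Sigma_0J$ are
$$\frac{(z^2/n+1/N)(z^2/n+1/d)}{(1+z^2)^2},$$
where $z^2$ runs over the spectrum of $ZZ^\top$. With $k_2=\sum a_j^2$, this gives
$$\|\Sigma_0J\|\le\frac1{nm},\qquad \operatorname{tr}(\Sigma_0J)\le\frac{k_2}{n^2}+\frac3N\le\frac4n.\tag{13}$$
Both $\mathcal R$ and $\hat{\mathcal R}$ are sums of a part with $\varepsilon=0$ and a part with $b_Z=b_A=0$. We treat these separately.

**Signal part.** Here $\mathcal B\gtrsim|q_2|^2/n+|q_1|^2/N\ge(m/n)\Xi$. By (12) and (13), the error is $\lesssim\mathcal B/m\le\hat{\mathcal R}/m$.

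**Noise part.** All expressions are quadratic in $\varepsilon$. We may therefore take $\sigma=1$ and sum over the $n$ right singular vectors $\varepsilon=v_j$ of $Z$. For these vectors $\Xi_j\le1/m$ and $\sum_j\Xi_j\le2$. Also $\bar\beta_j=z_j(1+z_j^2)^{-1}u_j$ for $j\le m$, where $u_j$ is the left singular vector, and $\bar\beta_j=0$ otherwise.

Put $B_j=\|\bar\beta_j\|_{\Sigma_0}^2$. Write $\tilde\Sigma=\Sigma_0^{1/2}C\Sigma_0^{1/2}$ with $\|C\|\lesssim1$. Then $t_0^\top Jt_0=B_j\lambda_j$, where $\lambda_j=u_j^\top C\Sigma_0JCu_j$ and $\sum_j\lambda_j\lesssim\operatorname{tr}(\Sigma_0J)$. Since $\sqrt{B_j\lambda_j/m}\le B_j/m+\lambda_j$, the total error is
$$\lesssim\frac1m\Big(\sum_jB_j+\frac{k_2}n+\frac mN\Big).$$
Now
$$\hat{\mathcal R}\gtrsim\sum_jB_j=\frac{k_2}n+\frac{k-k_2}N\ge\max\Big(\frac{k_2}n,\frac kN\Big).$$
Weyl's inequality gives $s_j(X)\le z_j+\|A\|$, and so
$$\mathcal R\gtrsim\frac1N\,\mathbb E\sum_{j\le m}s_j(X)^{-2}\gtrsim\frac{m-k}N .$$
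The error is therefore $\lesssim(\mathcal R+\hat{\mathcal R})/m$. This completes the proof of Theorem 2. ∎

## B Probability Lemmas

**Lemma 5 (Least singular value).** For every $Z$ and $1\le r\le(N-m-1)/2$,
$$\|s_{\min}(A)/s_{\min}(Z+A)\|_{L^r}\le C_\delta.$$

*Proof.* We adapt the standard net argument. Transposing if necessary, assume $d>n$. Write $A=U(A^\top A)^{1/2}$, where $U$ is a uniform $N\times m$ isometry independent of $A^\top A$. Condition on $B=Z(A^\top A)^{-1/2}$. It suffices to bound $s_{\min}(B+U)$ from below.

Suppose $|x|=1$ and $|(B+U)x|\le\epsilon<1$. Then $x$ lies in the set $\{|x|=1,\ |Bx|\le2\}$. This set is contained in the unit ball of the norm $\max(|x|,|Bx|/2)$, so it contains an $\epsilon$-net for that norm with at most $(3/\epsilon)^m$ points. Some net point $x'$ satisfies $|(B+U)x'|\le4\epsilon$.

For fixed $x'$, the vector $Ux'$ is uniform on the sphere, so this event has probability at most $(C\epsilon)^{N-1}$. Hence
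$$\mathbb P(s_{\min}(B+U)\le\epsilon)\le(3C)^N\epsilon^{N-m-1}\le(C_\delta\epsilon)^{N-m-1}.$$
Integrating the tail proves the lemma. ∎

**Lemma 6 (Standard facts).** Let $r\ge2$.

(i) On $SO(d)\times SO(n)$,
$$\|\varphi-\mathbb E\varphi\|_{L^r}\le C_rm^{-1/2}\Big\|\sup_{E\text{ admissible}}|\partial_E\varphi|\Big\|_{L^r}.$$

(ii) Let $x\in\mathbb R^a$ and $x'\in\mathbb R^b$ be independent uniform unit vectors, and let $B$ be a fixed matrix of the appropriate size. The $L^r$ norms of $|Bx|$ and $x'^\top Bx$ are at most $C_r\|B\|_F/\sqrt a$ and $C_r\|B\|_F/\sqrt{ab}$. If $\operatorname{tr}B=0$, that of $x^\top Bx$ is at most $C_r\|B\|_F/a$.

(iii) For integrable $Y$, $d_{TV}(Y,\mathcal N(0,1))\le\sup|\mathbb E[\mathsf f'(Y)-Y\mathsf f(Y)]|$, where the supremum is over $C^1$ functions with $|\mathsf f|,|\mathsf f'|\le2$.

Part (i) is the tensorized $L^r$ form of the Poincaré inequality on $SO(N_i)$, whose constant is $O(1/N_i)$ [15, Chapter 5]. Part (ii) follows from Gaussian hypercontractivity and the independence of the length and direction of a Gaussian vector. Part (iii) is Stein's bound [16, Chapter 2].

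## C Proofs of the Special Cases

### C.1 Proof of Theorem 1

In this subsection constants depend only on $\delta$. Rescale so that $\kappa_0=1$. Then $h=Nm/(N-m)\in[m,m/\delta]$. Condition on $v$ and $\varepsilon$.

The algebra of Step 1 uses only $k+k'=m$, so we may apply it with $k=0$ and $k'=m$. Now $g=\Pi_1-\Pi_2$, $\pi=m/d$ and $F=g-gGg$. The blocks of $G$ are as follows.

- The off-diagonal block is $G_{12}=(A^\top)^\dagger$.
- Up to sign, the larger diagonal block is $N/(N-m)$ times a projection of rank $N-m$.
- Up to sign, the smaller diagonal block has eigenvalues $ms_j^{-2}/h$.

Thus the diagonal blocks of $F$ are trace-free, $\|F_{11}\|_F^2=d\nu$ and $\|F_{12}\|_F^2=h$. Since $\varrho\ge1/m$, every block satisfies $\|F_{ij}\|_F^2\lesssim\varrho m^2$. Lemma 6(ii) and polarization give, for fixed vectors $p',q'$,
$$\|p'^\top Fq'\|_{L^8}\lesssim\sqrt\varrho\,\|p'\|_*\|q'\|_*.\tag{14}$$

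**Reduction to two dimensions.** Let $\hat v=v/|v|$, and let $\mathsf U$ have columns $(u,0)$ and $(0,\hat v)$. From $\xi=q-M\zeta$ and $\xi=\chi-g\zeta$ we get $g(\chi-q)=-[Z](\xi-q)$. This vector equals $\mathsf Ux$ for some $x\in\mathbb R^2$. Since $\zeta=F\chi$, we also have
$$\xi-q=G\mathsf Ux-gFq.$$
Combining the two identities gives
$$\Big[\mathsf U^\top G\mathsf U+\frac1{\theta|v|}\begin{pmatrix}0&1\\1&0\end{pmatrix}\Big]x=\mathsf U^\top gFq.$$
The matrix on the left is symmetric with diagonal $(\mathsf a_1,-\mathsf a_2)$, where $\mathsf a_i>0$. Negating its second row gives a matrix with symmetric part $\operatorname{diag}(\mathsf a_1,\mathsf a_2)$. Hence $|x|\le|\mathsf U^\top Fq|/\min_i\mathsf a_i$.

Each $\mathsf a_i$ has the law of $N_i\sum_j\lambda_j\mathsf g_j^2/|\mathsf g|^2$, where $\mathsf g$ is standard Gaussian, $\sum\lambda_j=1$ and $0\le\lambda_j\le1/20$. Concavity of the logarithm gives
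$$\mathbb Ee^{-s\sum\lambda_j\mathsf g_j^2}=\prod_j(1+2s\lambda_j)^{-1/2}\le(1+s/10)^{-10}.$$
Integrating against $s^7$ bounds $\mathbb E(\sum\lambda_j\mathsf g_j^2)^{-8}$. This dominates $\mathbb E\,\mathsf a_i^{-8}$, by independence of length and direction and Jensen's inequality. With (14), we obtain $\|x\|_{L^4}\lesssim\sqrt\varrho\,\|q\|_*$.

**The two test components.** Put $\omega_v=(1+\theta^2|v|^2)^{-1}=|M(u,0)|^2$. By (2),
$$u^\top(\beta_{int}-\bar\beta)=-(M(u,0))^\top F(q+g\mathsf Ux).$$
By (14), this has $L^2$ norm $\lesssim\sqrt{\varrho\omega_v}\,\|q\|_*$. Moreover,
$$\beta_{int}-\bar\beta=-(Fq)_1+(G\mathsf Ux)_1.$$
By Lemma 6(ii), the last term has $L^2$ norm $\lesssim\sqrt{\varrho(1+\nu)}\,\|q\|_*$. Invariance gives
$$\mathbb EFq=0,\qquad \mathbb E|(Fq)_1|^2=\nu|q_1|^2+\frac hn|q_2|^2.$$

**Averaging over $v$ and $\varepsilon$.** With $\varepsilon_v=\hat v^\top\varepsilon$,
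$$\bar\beta=\frac mdb_A+\big[(1-\omega_v)\Delta+\sqrt{\omega_v(1-\omega_v)}\,\varepsilon_v\big]u,$$
$$q_2=-\varepsilon+\big[(1-\omega_v)\varepsilon_v-\sqrt{\omega_v(1-\omega_v)}\,\Delta\big]\hat v.$$
Let $B=|b_A|+|u^\top b_Z|+\sigma\sqrt h$. Then $\mathbb E_\varepsilon\|q\|_*^2\lesssim B^2$ and $\mathbb E\omega_v\lesssim\omega$. By the triangle inequality, $\sqrt{\mathcal R}$ differs by at most the claimed error from the $L^2(v,\varepsilon)$ norm of
$$\Big(\tilde\theta u^\top(\bar\beta-\tilde b_Z),\ \ \tilde\tau(\bar\beta-\tilde b_A),\ \ \tilde\tau\sqrt\nu\,q_1,\ \ \tilde\tau\sqrt{h/n}\,q_2\Big).$$

In this vector replace $\omega_v$ by $\omega$ and $\varepsilon_v$ by zero. Its norm becomes exactly $\sqrt{\mathcal R_0}$. Chi-square moments show that $\omega_v$ and $\sqrt{\omega_v(1-\omega_v)}$ have relative $L^2$ error $O(n^{-1/2})$, and $\|\varepsilon_v\|_{L^2}=\sigma\le B/\sqrt m$. The replacement therefore costs
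$$\lesssim m^{-1/2}\big(\tilde\theta\sqrt\omega+\tilde\tau\sqrt{1+\nu}\big)B.$$
Since $1/m\le\varrho$, the theorem follows. ∎

### C.2 Proof of Corollary 1

We have $\kappa_0/(n\tau^2)\to c_*$ and $\nu\to1/(c-1)$, so the error in Theorem 1 vanishes. Substituting
$$u^\top(\beta_0-b_Z)=-\omega\Delta,\qquad \beta_0-b_A=-(1-n/d)b_A+(1-\omega)\Delta u$$
into $\mathcal R_0$ gives $\mathcal R_c$. When $\alpha_Z=\alpha_A=\alpha$, the coefficient of $(\beta_*^\top u)^2$ is
$$\alpha^2\tau^2\Big(1-\frac1c\Big)\frac{\gamma\,[(1-1/c)c_*^2-c_*-\gamma]}{(\gamma+c_*)^2},$$
which yields the threshold. If also $\beta_*=u$, then
$$\mathcal R_c=\sigma^2\psi+\alpha^2\tau^2(1-1/c)\big[\omega+(1-1/c)\gamma\omega^2\big].$$
For $c\ge2$ this is comparable to $1/c_*+\omega+\min(\gamma,c_*^2/\gamma)$. Table 1 follows. ∎

### C.3 Proof of Corollary 2

Set all target coefficients to zero, and take $\sigma=1$ and $\kappa=1$. By Theorem 2(d), it suffices to find the limit of $\hat{\mathcal R}$.

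Lemma 1 gives $\tau^2d=\Theta(1)$. Hence $k/n$ and $k_2/n$ tend to $\phi$, and $\ell/(\tau^2d)\to l$. It follows that
$$\mathcal B=\operatorname{tr}(Z^\top Q\tilde\Sigma QZ)\to\phi,\qquad \frac{\mathbb E|q_2|^2}n\to1-\phi,\qquad \frac{\mu_{22}}n\to\phi(1-\phi),\qquad nf_{22}\to\frac\vartheta{\phi(1-\phi)}.$$
By Lemma 2, every entry of $f$ or $\Gamma$ with an index 1 is $O(1/d)$. The equation $\Gamma=f+f\mu\Gamma$ therefore gives
$$n\Gamma_{22}\to\frac{\vartheta}{(1-\vartheta)\phi(1-\phi)}.$$

Since $\operatorname{tr}(Q\tilde\Sigma Q)=O(1)$ and $\mathbb E|q_j|^2\le n$, the terms of $\mathbb E\operatorname{tr}(\tilde\Sigma V)$ with an index 1 are $O(n/d)$. The term arising from $\langle p_2,q_2\rangle^2$ is $O(1/n)$, because $\|Z^\top Q\tilde\Sigma QZ\|=O(1/n)$. The remaining term is
$$\Gamma_{22}\,\mathcal B\,\mathbb E|q_2|^2\to\frac{\vartheta}{1-\vartheta}.$$
Adding $\mathcal B\to\phi$ completes the proof. ∎
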